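\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\claim}[1]{\par\medskip\noindent\textbf{Claim #1.}}
\newcommand{\pfclaim}[1]{\par\smallskip\noindent\textit{Proof of Claim #1.}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}

\title{A sharp logarithmic rate for the extragradient-proximal method\\ for monotone split equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Hieu's extragradient-proximal method for split equilibrium problems, with one monotone bifunction in each space and constant parameters. Suppose that the Lipschitz-type constants satisfy $c_1\le c_2$. For every admissible choice of step sizes, we prove that the worst-case residual of the $n$th iterate, over all dimensions, has exact order $(\log n)^{-\gamma}$. Here $4^{-\gamma}$ is the smaller root of an explicit quadratic equation. The upper bound also holds for $c_1>c_2$. For monotone Lipschitz variational inequalities we obtain logarithmic upper and lower bounds whose exponents agree in the limit as the second step size approaches the top of its range.
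\end{abstract}

\section{Introduction}

Consider real Hilbert spaces $H_1,H_2$, nonempty closed convex sets $C\subset H_1$, $Q\subset H_2$, a nonzero bounded linear operator $A:H_1\to H_2$, and bifunctions $f:C\times C\to\R$, $F:Q\times Q\to\R$ that vanish on the diagonal. Write $EP(f,C)$ for the set of $x\in C$ with $f(x,y)\ge0$ for all $y\in C$. The split equilibrium problem (SEP) \cite{He} asks for a point of
\[
\Omega=\{x\in EP(f,C):Ax\in EP(F,Q)\}.
\]
For monotone bifunctions, He \cite{He} proposed an algorithm built on the resolvents $T_r^f,T_r^F$. With one bifunction in each space and constant $r$, it reads
\begin{equation}\label{eq:he}
z_n=T_r^f(x_n),\qquad w_n=T_r^F(Az_n),\qquad x_{n+1}=P_C\big(z_n+\mu A^*(w_n-Az_n)\big).
\end{equation}
Hieu \cite{Hieu} replaced the first resolvent by the two convex programs of the extragradient method \cite{Kor,TMN},
\begin{equation}\label{eq:eg}
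\begin{cases}
y_n=\arg\min\{\lambda f(x_n,y)+\frac12\|y-x_n\|^2:y\in C\},\\
z_n=\arg\min\{\lambda f(y_n,y)+\frac12\|y-x_n\|^2:y\in C\},
\end{cases}
\end{equation}
and treated finite families of bifunctions in parallel; see also Dinh, Son and Anh \cite{DSA}. For a pseudomonotone, jointly weakly continuous $f$ with Lipschitz-type constants $c_1,c_2$, he proved weak convergence whenever
\begin{equation}\label{eq:par}
\alpha:=2\lambda c_1\in(0,1),\qquad \beta:=2\lambda c_2\in(0,1),\qquad \kappa:=\frac{2}{\mu\|A\|^2}-1>0 .
\end{equation}
His proof shows, without a rate, that the residual
\[
R_n=\|x_n-y_n\|+\|y_n-z_n\|+\sqrt\mu\,\|w_n-Az_n\|
\]
tends to zero.

For monotone problems, each half of the method is well understood. The residual of the last iterate of the proximal method is $O(n^{-1/2})$ \cite{BL}. The same holds for the extragradient method on Lipschitz variational inequalities, by Gorbunov, Loizou and Gidel \cite{GLG} without constraints and by Cai, Oikonomou and Zheng \cite{COZ} with constraints, and this order is optimal \cite{GPDO}. Algorithm \eqref{eq:he} also has a polynomial rate. Its steps are nonincreasing and square summable, hence $O(n^{-1/2})$, and the Fej\'er inequality then makes its residual $O(n^{-1/4})$. That argument does not cover \eqref{eq:eg}, because the extragradient map need not be nonexpansive \cite[Theorem 3.2]{GLG}.

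In this paper we show that the combined method has no polynomial last-iterate rate, and we find the rate that it does have. Let $q$ be the unique root in $(0,\alpha)$ of
\begin{equation}\label{eq:q}
(\alpha-q)(2-\beta-q)=\kappa(2-\alpha-\beta)\,q,\qquad\text{and put}\qquad \gamma=\tfrac12\log_2\tfrac1q .
\end{equation}
For one monotone bifunction in each space and constant parameters, we prove the following.
\begin{itemize}
\item[i.] $R_n\le K\dist(x_0,\Omega)(\log n)^{-\gamma}$, where $K$ depends only on $\alpha,\beta,\kappa$ (Theorem \ref{th:up}).
\item[ii.] If $c_1\le c_2$, then for each $n$ this bound is attained, up to a constant, by a problem of dimension $O(n)$ (Theorem \ref{th:low}). It cannot be improved by any prescribed factor tending to zero, even for a fixed infinite-dimensional problem (Corollary \ref{cor:one}).
\item[iii.] If $f$ comes from a monotone $L$-Lipschitz operator and $\lambda L<1$, the worst case lies between $(\log n)^{-\gamma_2}$ and $(\log n)^{-\gamma_1}$, up to constants, where $\gamma_1=\log_2(1/(\lambda L))$ and $\gamma_2=\gamma_1+\log_2(1+2\kappa)$ (Theorem \ref{th:vi}).
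\end{itemize}
For example, $\lambda c_1=\lambda c_2=1/4$ and $\mu\|A\|^2=1$ give $q=(3-\sqrt6)/2$ and $\gamma\approx0.93$. The best of the first $n$ iterates always has residual $O(n^{-1/2})$, so the gap between the best and the last iterate is exponential. Repeating the bifunctions carries the lower bounds over to the parallel weakly convergent algorithm of \cite{Hieu}.

Both bounds reflect one mechanism. Of the progress made during roughly $T^2$ iterations, a fraction $q$, and essentially no more, can be concentrated in $T$ consecutive iterations. Passing from $n$ iterations to a single one takes about $\log_2\log n$ such concentrations, and $q^{\log_2\log n}=(\log n)^{-2\gamma}$.

Two ingredients come from earlier work. Lemma \ref{lem:two} is a two-point form of the hybrid proximal extragradient estimate of Solodov and Svaiter \cite{SS}, which Monteiro and Svaiter \cite{MS} applied to the extragradient method. Prescribing an orbit and then extending the map by Kirszbraun's theorem is an idea of Genel and Lindenstrauss \cite{GL}; see also \cite{RTBG}.

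Section \ref{pre} contains the assumptions and some auxiliary facts. Section \ref{main} proves the upper bound and then constructs the examples.

\section{Preliminaries}\label{pre}

\begin{definition}
A bifunction $f:C\times C\to\R$ is
\begin{itemize}
\item[i.] \emph{monotone} if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;
\item[ii.] \emph{pseudomonotone} if $f(y,x)\le0$ whenever $f(x,y)\ge0$;
\item[iii.] of \emph{Lipschitz type} with constants $c_1,c_2>0$ if
\[
f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2\qquad(x,y,z\in C).
\]
\end{itemize}
\end{definition}

Our assumptions are those of \cite{Hieu}, with pseudomonotonicity strengthened to monotonicity. Remark \ref{rem:pseudo} explains why this is needed.

\medskip\noindent\textbf{Condition 1}
\begin{itemize}
\item[(A1)] $f$ is monotone and vanishes on the diagonal;
\item[(A2)] $f$ is of Lipschitz type with constants $c_1,c_2$;
\item[(A3)] $f$ is weakly sequentially continuous on $C\times C$;
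\item[(A4)] each function $f(x,\cdot)$ is convex and subdifferentiable on $C$.
\end{itemize}
\textbf{Condition 2}
\begin{itemize}
\item[(B1)] $F$ is monotone and vanishes on the diagonal;
\item[(B2)] each function $F(\cdot,v)$ is upper semicontinuous along segments of $Q$;
\item[(B3)] each function $F(u,\cdot)$ is convex and lower semicontinuous.
\end{itemize}

\begin{lemma}[{\cite[Lemma 2.12]{CH}}]\label{lem:res}
Let $F$ satisfy Condition 2 and let $r>0$. For each $u\in H_2$ there is exactly one $w=T_r^F(u)\in Q$ such that $rF(w,v)+\ip{v-w}{w-u}\ge0$ for all $v\in Q$. The map $T_r^F$ is firmly nonexpansive, and its fixed point set is $EP(F,Q)$.
\end{lemma}

\begin{lemma}[Kirszbraun \cite{Kir}]\label{lem:kir}
A Lipschitz map from a subset of a Euclidean space $H$ into $H$ extends to $H$ with the same Lipschitz constant.
\end{lemma}

We also use the standard optimality condition: if $h$ is convex and $z$ minimizes $h+\frac12\|\cdot-x\|^2$ over $C$, then
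\begin{equation}\label{eq:opt}
\ip{x-z}{u-z}\le h(u)-h(z)\qquad(u\in C).
\end{equation}

The next identity is the source of equation \eqref{eq:q}.

\begin{lemma}\label{lem:q}
Under \eqref{eq:par}, equation \eqref{eq:q} has a unique root $q\in(0,\alpha)$. Put $\zeta=q\kappa/(2-\beta-q+q\kappa)\in(0,1)$. For all vectors $a,e$ in a Hilbert space,
\begin{equation}\label{eq:square}
(q-\alpha)\|a\|^2+(2-\beta-q)\|e\|^2+q\kappa\|a+e\|^2=(2-\beta-q+q\kappa)\|e+\zeta a\|^2 .
\end{equation}
In particular,
\begin{equation}\label{eq:zeta}
\alpha-(2-\beta)\zeta^2=q\big(1-\zeta^2+\kappa(1-\zeta)^2\big)>0 .
\end{equation}
\end{lemma}
\begin{proof}
The left side of \eqref{eq:q} minus the right side decreases strictly on $[0,\alpha]$ and changes sign there. Equation \eqref{eq:q} says that the $2\times2$ coefficient matrix of the left side of \eqref{eq:square} has determinant zero, which gives \eqref{eq:square}. For \eqref{eq:zeta}, take $a=1$ and $e=-\zeta$.
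\end{proof}

For $u\in L^2(\R)$ write $u_\theta=u(\cdot-\theta)$. Let $\chi\in L^2(\R)$ be the unit vector equal to $\sqrt2e^t$ for $t<0$ and to $0$ for $t\ge0$. Fix a smooth $\psi:\R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[-\frac12,\infty)$. For $0<\delta\le\frac18$, the \emph{profile of width $\delta$} is the function $\chi(t)\psi(t/\delta)$ divided by its $L^2$ norm.

\begin{lemma}\label{lem:prof}
The profile $u$ of width $\delta$ is smooth and nonnegative, and $\|u'\|+\|u''\|=O(\delta^{-2})$. Moreover,
\[
\ip u\chi^2\ge e^{-4\delta}>\tfrac12,\qquad \ip{u_\theta}{\chi}=e^\theta\ip u\chi\quad(\theta\le0),\qquad \|u_\theta-u\|\ge\tfrac15\min\{1,|\theta|\}\quad(\theta\in\R).
\]
\end{lemma}
\begin{proof}
The norm of $\chi\psi(\cdot/\delta)$ lies in $[e^{-\delta},1]$. This gives the derivative bounds and $\ip u\chi\ge\int_{-\infty}^{-\delta}\chi^2=e^{-2\delta}$. The identity is a change of variables. For the last inequality we may assume $\theta>0$. On $(-\infty,-1]$ we have $u\ge\chi$ and $u_\theta=e^{-\theta}u$, so $\|u_\theta-u\|\ge(1-e^{-\theta})/e$.
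\end{proof}

\section{Main results}\label{main}

Throughout, $\Omega$ is nonempty. Unless stated otherwise, $K$ denotes a positive constant that depends only on $\alpha,\beta,\kappa$ and may change from line to line. We study the iteration of \cite[Corollary 1]{Hieu} with a constant proximal parameter.

\begin{algorithm}[Extragradient-proximal method]\label{alg}\ \\
\textbf{Initialization.} Take $x_0\in C$, $r>0$, and $\lambda,\mu>0$ satisfying \eqref{eq:par}.\\
\textbf{Step 1.} Compute $y_n$ and $z_n$ from \eqref{eq:eg}.\\
\textbf{Step 2.} Compute $w_n=T_r^F(Az_n)$.\\
\textbf{Step 3.} Put $x_{n+1}=P_C(z_n+\mu A^*(w_n-Az_n))$ and return to Step 1.
\end{algorithm}

Put
\begin{gather*}
a_n=x_n-y_n,\qquad e_n=y_n-z_n,\qquad b_n=\sqrt{\mu(2-\mu\|A\|^2)}\,(Az_n-w_n),\qquad g_n=x_{n+1}-z_n,\\
\varepsilon_n=-\lambda f(y_n,z_n)-\ip{a_n+e_n}{e_n},\qquad \rho_n=\|a_n\|^2+\|b_n\|^2-\|e_n\|^2-2\varepsilon_n .
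\end{gather*}
For a pair of indices $n,m$ we write $\Delta x=x_n-x_m$, $\Delta x^+=x_{n+1}-x_{m+1}$, $\Delta a=a_n-a_m$, and so on.

\begin{lemma}\label{lem:two}
Assume (A1), (A2), (A4) and Condition 2. Then
\begin{itemize}
\item[\rm i.] $0\le2\varepsilon_n\le\alpha\|a_n\|^2-(2-\beta)\|e_n\|^2$ and $\kappa\|g_n\|^2\le\|b_n\|^2$;
\item[\rm ii.] $\|\Delta x^+\|^2\le\|\Delta x\|^2-\|\Delta a\|^2-\|\Delta b\|^2+\|\Delta e\|^2+2\varepsilon_n+2\varepsilon_m$;
\item[\rm iii.] for all $x^*\in\Omega$,
\[
(1-\alpha)\|a_n\|^2+(1-\beta)\|e_n\|^2+\|b_n\|^2\le\rho_n\le\|x_n-x^*\|^2-\|x_{n+1}-x^*\|^2 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Condition \eqref{eq:opt} for $z_n$ can be written as
\begin{equation}\label{eq:enl}
\ip{a_n+e_n}{u-y_n}\le\lambda f(y_n,u)+\varepsilon_n\qquad(u\in C).
\end{equation}
Taking $u=y_n$ gives $\varepsilon_n\ge0$. By \eqref{eq:opt} for $y_n$ and (A2),
\[
-\ip{a_n}{e_n}\le\lambda f(x_n,z_n)-\lambda f(x_n,y_n)\le\lambda f(y_n,z_n)+\tfrac\alpha2\|a_n\|^2+\tfrac\beta2\|e_n\|^2,
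\]
which is the upper bound on $\varepsilon_n$. Since $z_n\in C$, we have $\|g_n\|\le\mu\|A\|\|Az_n-w_n\|$. This proves i.

Add \eqref{eq:enl} with $u=y_m$ to the same inequality with $n$ and $m$ exchanged. Monotonicity gives $\ip{\Delta a+\Delta e}{\Delta y}\ge-\varepsilon_n-\varepsilon_m$. As $\Delta x=\Delta y+\Delta a$ and $\Delta z=\Delta y-\Delta e$, it follows that
\[
\|\Delta z\|^2\le\|\Delta x\|^2-\|\Delta a\|^2+\|\Delta e\|^2+2\varepsilon_n+2\varepsilon_m .
\]
Put $p=A\Delta z-\Delta w$. Firm nonexpansiveness gives $\ip{p}{A\Delta z}\ge\|p\|^2$, so
\[
\|\Delta x^+\|^2\le\|\Delta z-\mu A^*p\|^2\le\|\Delta z\|^2-\|\Delta b\|^2 .
\]
This proves ii. The first inequality in iii follows from i. For the second, repeat the proof of ii with $x^*$ in place of $x_m$; the quantities $a,e,b,\varepsilon$ all vanish at $x^*$.
\end{proof}

In particular, $R_n^2\le K\rho_n$ and $\sum_n\rho_n\le\dist(x_0,\Omega)^2$. Hence $\min_{k<n}R_k\le K\dist(x_0,\Omega)/\sqrt n$.

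\begin{theorem}[Upper bound]\label{th:up}
Let $f$ satisfy (A1), (A2) and (A4), let $F$ satisfy Condition 2, and let $\Omega\neq\emptyset$. Define $\gamma$ by \eqref{eq:q}. Then the iterates of Algorithm \ref{alg} satisfy
\[
R_N\le K\,\frac{\dist(x_0,\Omega)}{(\log N)^{\gamma}}\qquad(N\ge2),
\]
where $K$ depends only on $\alpha,\beta,\kappa$.
\end{theorem}

\begin{proof}
The proof consists of three claims. For $\xi=(a,e,b,g)\in H_1\times H_1\times H_2\times H_1$, define a Hilbert norm, a quadratic form and a linear map by
\begin{gather*}
\|\xi\|_*^2=(1-\alpha)\|a\|^2+(1-\beta)\|e\|^2+(1-q)\|b\|^2+q\kappa\|g\|^2,\\
\Lambda(\xi)=\|a\|^2+\|b\|^2-\|e\|^2,\qquad d(\xi)=a+e-g .
\end{gather*}
Let $\xi_n=(a_n,e_n,b_n,g_n)$. Then $d(\xi_n)=x_n-x_{n+1}$, and $\|\xi_n\|_*^2\le\rho_n$ by Lemma \ref{lem:two}. Given an integer $M\ge1$, a bar denotes the average over the block $B_k=\{k,\dots,k+M-1\}$, as in $\bar\rho_k$ and $\bar\xi_k$. Put
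\[
V_k=\frac1{2M^2}\sum_{n,m\in B_k}\|x_n-x_m\|^2 .
\]

\claim1 For all $k$ and $M$,
\[
(1-q)(\bar\rho_k+V_{k+1}-V_k)\le\|\bar\xi_k\|_*^2+\frac KM\|\bar\xi_k\|_*\|x_k-x_{k+M}\| .
\]
\pfclaim1 Averaging Lemma \ref{lem:two}.ii over $n,m\in B_k$ and dividing by $2$ gives
\[
V_{k+1}-V_k\le\Lambda(\bar\xi_k)-\bar\rho_k .
\]
By \eqref{eq:square}, every $\xi$ satisfies
\[
\|\xi\|_*^2-(1-q)\Lambda(\xi)\ge q\kappa\big(\|g\|^2-\|a+e\|^2\big)\ge-2q\kappa\|a+e\|\,\|d(\xi)\| .
\]
Apply this to $\bar\xi_k$, for which $d(\bar\xi_k)=(x_k-x_{k+M})/M$.

\medskip
Now fix $N$, and for integers $1\le t\le N$ put $\mathcal E(t)=\sum_{|n-N|\le t}\rho_n$.

\claim2 Let $0<\eta\le1$, and let $\tau,T$ be positive integers with $16\tau^2/\eta^2\le T\le N/2$. If $\mathcal E(T)\ge(1-\eta^3)\mathcal E(2T)$, then $\mathcal E(\tau)\le(q+K\eta)\mathcal E(2T)$.

\pfclaim2 Write $\mathcal E=\mathcal E(2T)$, $I=\{n:|n-N|\le\tau\}$ and $M=\lceil\sqrt T/\eta\rceil$. Then
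\[
|I|\le\eta^2M,\qquad M\le2\sqrt T/\eta\le T/2,\qquad \tau\le T/2 .
\]
The interval $[N-2T,N-T-1]$ contains at least $T/(2M)$ disjoint blocks, and the sum of $\rho_n$ over it is at most $\eta^3\mathcal E$. So the sum over one of these blocks, say $B_{k_0}$, is at most $2M\eta^3\mathcal E/T$. Since $\|x_n-x_{n+1}\|^2\le K\rho_n$, the Cauchy--Schwarz inequality gives
\[
\|x_n-x_m\|^2\le KM^2\eta^3\mathcal E/T\le K\eta\mathcal E\qquad(k_0\le n,m\le k_0+M).
\]
In particular $V_{k_0}\le K\eta\mathcal E$.

In the rest of this claim, $k$ runs from $k_0$ to $N+\tau$. There are at most $3T$ such values. All the blocks $B_k$ lie in $[N-2T,N+2T]$, and each $n\in I$ belongs to exactly $M$ of them. Lemma \ref{lem:two} gives
\[
\|x_{k+1}-x_{k+1+M}\|^2\le\|x_k-x_{k+M}\|^2+K(\rho_k+\rho_{k+M}).
\]
Hence $\|x_k-x_{k+M}\|^2\le K\mathcal E$ for all these $k$, and
\[
\sum_kM^{-2}\|x_k-x_{k+M}\|^2\le KT\mathcal E/M^2\le K\eta^2\mathcal E .
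\]
Let $\Sigma=\sum_k\bar\rho_k$. By convexity, $\sum_k\|\bar\xi_k\|_*^2\le\Sigma\le\mathcal E$. Summing Claim 1 and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:sum}
(1-q)\Sigma\le\sum_k\|\bar\xi_k\|_*^2+K\eta\mathcal E .
\end{equation}

Write $\xi_n=\xi_n'+\xi_n''$, where $\xi_n''=\xi_n$ for $n\in I$ and $\xi''_n=0$ otherwise. Then
\[
\sum_k\|\bar\xi'_k\|_*^2\le\Sigma-\mathcal E(\tau),\qquad
\sum_k\|\bar\xi''_k\|_*^2\le\frac{|I|}{M^2}\sum_k\sum_{n\in I\cap B_k}\rho_n\le\eta^2\mathcal E .
\]
Therefore $\sum_k\|\bar\xi_k\|_*^2\le\Sigma-\mathcal E(\tau)+3\eta\mathcal E$. Together with \eqref{eq:sum}, this yields $\mathcal E(\tau)\le q\Sigma+K\eta\mathcal E\le(q+K\eta)\mathcal E$.

\claim3 $\rho_N\le K\dist(x_0,\Omega)^2(\log N)^{-2\gamma}$.

\pfclaim3 Define
\[
\tau_1=1,\qquad T_j=16j^4\tau_j^2,\qquad l_j=\lceil j^6\log(1/q)\rceil,\qquad \tau_{j+1}=2^{l_j}T_j .
\]
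Suppose that $\tau_{j+1}\le N$. If some $T=2^iT_j$ with $0\le i<l_j$ satisfies the hypothesis of Claim 2 for $\tau=\tau_j$ and $\eta=j^{-2}$, then
\[
\mathcal E(\tau_j)\le(q+Kj^{-2})\,\mathcal E(\tau_{j+1}).
\]
If none does, the same inequality holds because $\mathcal E(\tau_j)\le\mathcal E(T_j)\le(1-j^{-6})^{l_j}\mathcal E(\tau_{j+1})\le q\,\mathcal E(\tau_{j+1})$.

Let $J$ be the largest index with $\tau_J\le N$. Since $\sum j^{-2}<\infty$, we obtain
\[
\rho_N\le\mathcal E(1)\le Kq^J\dist(x_0,\Omega)^2 .
\]
From $\log\tau_{j+1}\le2\log\tau_j+Kj^6$ we get $\log N<\log\tau_{J+1}\le K2^J$. As $q^J=(2^J)^{-2\gamma}$, the claim follows. Since $R_N^2\le K\rho_N$, so does the theorem.
\end{proof}

\begin{remark}\label{rem:pseudo}
For pseudomonotone $f$ there is no uniform rate at all. Take $C=[0,1]$, $Q=\R$, $F=0$, $\ell=\sqrt{\alpha\beta}$, and
\[
\lambda f(x,y)=\ell\min\{x,1+\delta-x\}(y-x),\qquad \delta>0 .
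\]
Then $\Omega=\{0\}$. Starting from $x_0=1$, the iterates decrease to $0$ and satisfy $x_{n+1}\ge(1-\ell)x_n$. The first index $n$ with $x_n\le\frac12$ tends to infinity as $\delta\to0$. At that index, $|x_n-y_n|\ge\ell(1-\ell)/2$.
\end{remark}

We turn to the lower bounds. The examples are assembled from cells. In a cell, the extragradient step moves a curve towards the origin while pulling the points of the curve apart. To measure this, put
\[
\Gamma(x,z)=\|z\|^2-\|x\|^2-\kappa\|z-x\|^2 .
\]

\begin{definition}
A \emph{cell of size} $S\ge1$ consists of a Hilbert space $\mathcal H$, a closed convex cone $\mathcal D\subset\mathcal H$, a continuous function $\varphi:\mathcal D\times\mathcal H\to\R$, a group $(U_\theta)_{\theta\in\R}$ of linear isometries preserving $\mathcal D$, points $X,Y,Z\in\mathcal D$ with $\|X-Y\|\ge\frac12$, a profile $u$, and numbers $g,P\in[1/S,S]$, with the following properties.
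\begin{itemize}
\item[(C1)] Each $\varphi(x,\cdot)$ is convex, and $|\varphi(x,y)|\le10(\|x\|^2+\|y\|^2)$. On $\mathcal D\times\mathcal D$, the function $\varphi$ vanishes on the diagonal, is monotone, is of Lipschitz type with constants $\alpha/2,\beta/2$, and satisfies $\varphi(0,\cdot)\ge0$.
\item[(C2)] For all $t>0$ and $\theta\in\R$, the programs \eqref{eq:eg} with $\lambda f=\varphi$, $C=\mathcal D$ and $x_n=tU_\theta X$ give $y_n=tU_\theta Y$ and $z_n=tU_\theta Z$.
\item[(C3)] The curves $U_\theta X$, $U_\theta Z$, $u_\theta$ are of class $C^2$ in $\theta$. They and their first two derivatives have norm at most $S$.
\item[(C4)] $\Gamma(X,Z)\ge g-P$, and $\Gamma(U_\theta X-X,U_\theta Z-Z)\ge g\|u_\theta-u\|^2$ for all $\theta$.
\end{itemize}
The \emph{ratio} of the cell is $g\ip u\chi^2/P$. The cell is \emph{variational} if $\mathcal D=\mathcal H$ and $\varphi(x,y)=\ip{Gx}{y-x}$ for a monotone $\sqrt{\alpha\beta}$-Lipschitz operator $G$.
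\end{definition}

The next lemma joins cells in a chain. The expansion $g$ produced by a slow cell is stored in an auxiliary coordinate. It later pays for the loss $P$ of a much faster cell.

\begin{lemma}\label{lem:chain}
Fix positive numbers $c_1,c_2,\lambda,\mu,r$ and $\sigma=\|A\|$ satisfying \eqref{eq:par}. Let $0<q_0<1$ and $m_0\ge1$. Suppose that for every $\delta\in(0,\frac18]$ there is a cell of size at most $\delta^{-m_0}$ and ratio at least $(1-\delta)q_0$.

Then there is $k=k(q_0,m_0,\kappa)>0$ with the following property. For every $N\ge2$ there is an SEP satisfying Conditions 1 and 2, with $H_1=H_2=Q$ of dimension at most $3N+3$, $A=\sigma I$ and $\Omega=\{0\}$, and there is a starting point $x_0\ne0$, such that
\[
\|x_N-y_N\|\ge k\|x_0\|(\log N)^{-\frac12\log_2(1/q_0)} .
\]
Here $F(u,v)=\ip{B_2u}{v-u}$ with $B_2$ monotone and Lipschitz. If the cells are variational, one can take $C=H_1$ and $f(x,y)=\ip{B_1x}{y-x}$ with $B_1$ monotone and $\sqrt{\alpha\beta}/\lambda$-Lipschitz.
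\end{lemma}

\begin{proof}
We index the orbit by $n=-N,\dots,0$ and shift the indices at the end.

For $j\ge1$ let $\delta_j=1/(8j^2)$ and $S_j=\delta_j^{-m_0}$. Take a cell for $\delta_j$, and mark its data with the index $j$. Define
\[
L_j=\frac{3600(1+\kappa)S_j^3}{\delta_j},\qquad \log h_0=-1-2\sum_{j\ge1}2^{-j}\log L_j,\qquad h_j=L_jh_{j-1}^2 .
\]
Then $\log h_j=2^j(\log h_0+\sum_{i\le j}2^{-i}\log L_i)$, and so
\begin{equation}\label{eq:h}
h_j\le e^{-2^j},\qquad h_j/h_{j-1}=L_jh_{j-1}\le e^{-2^{j-1}}<\tfrac12 .
\end{equation}
Let $J\ge1$ be the least integer with $2^{J+1}\ge\log N$. Then $Nh_{J+1}\le1$ and $2^J\le3\log N$.

Put $\hat h_j=h_j$ for $j\le J$, $\hat h_{J+1}=-h_{J+1}$ and $E_{J+1}=1$. For $1\le j\le J+1$ define
\begin{gather*}
E_{j-1}=(1-3\delta_j)q_0E_j,\qquad \omega_j=h_{j-1}-\hat h_j,\\
t_{j,n}=\sqrt{E_jh_j/P_j}\;e^{\hat h_jn},\qquad s_j=\frac{\sqrt{E_{j-1}/2}}{\ip{u^j}\chi\,t_{j,0}} .
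\end{gather*}
Note that $|\hat h_j|\le\omega_j\le2h_{j-1}\le1$. The assumption on the ratio gives
\begin{equation}\label{eq:s}
2h_js_j^2=\frac{(1-3\delta_j)q_0P_j}{\ip{u^j}\chi^2}\le(1-2\delta_j)g_j .
\end{equation}
Let $\Pi$ be the orthogonal projection of $L^2(\R)$ onto $\chi^\perp$. In the space $\mathcal H_1\oplus\dots\oplus\mathcal H_J\oplus L^2(\R)^{J+1}$ put
\[
x_n=\Big(\big(t_{j,n}U^j_{\omega_jn}X_j\big)_{j\le J},\ \big(s_jt_{j,n}\Pi u^j_{\omega_jn}\big)_{j\le J+1}\Big).
\]
We call the two groups the cell coordinates and the storage coordinates. Define $y_n$ and $z_n$ by the same formula with $Y_j$ and $Z_j$ in place of $X_j$.

\claim1 $\|x_0-y_0\|\ge k\|x_{-N}\|(\log N)^{-\frac12\log_2(1/q_0)}$, and $x_{-N}\ne0$.

\pfclaim1 For $j\le J$, the $j$th cell coordinate of $x_{-N}$ has squared norm at most $E_jh_jS_j^3\le E_j$. For $j\le J+1$, the $j$th storage coordinate has squared norm at most $e^2E_{j-1}$, because $\ip{u^j}\chi^2\ge\frac12$ and $Nh_{J+1}\le1$. It is nonzero, since a translate of a profile is not a multiple of $\chi$. As $E_j\le q_0^{J+1-j}$, the norm $\|x_{-N}\|$ is bounded in terms of $q_0$ alone. On the other hand,
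\[
\|x_0-y_0\|^2\ge\frac{t_{1,0}^2}4\ge\frac{h_1}{4S_1}E_1\ge\frac{h_1}{4S_1}\,q_0^J\prod_{j\ge2}(1-3\delta_j).
\]
The product is positive, and $2^J\le3\log N$. This proves the claim.

\medskip
To include the solution $0$, we add an index $*$ with $*+1=*$. All vectors and all exponentials $e^{hn}$ are taken to be $0$ at $n=*$.

\claim2 For distinct $n,m\in\{-N,\dots,-1,*\}$,
\begin{equation}\label{eq:def}
\|\Delta x^+\|^2-\|\Delta z\|^2+\kappa\|\Delta x^+-\Delta z\|^2<0 .
\end{equation}
\pfclaim2 The left side is a sum over the coordinates. Put
\[
D_j=\|t_{j,n}u^j_{\omega_jn}-t_{j,m}u^j_{\omega_jm}\|^2>0,\qquad p_j=E_jh_j(e^{h_jn}-e^{h_jm})^2 .
\]
Fix $j$, and omit it where no confusion can arise. With $\theta=\omega(n-m)$, every vector $v$ satisfies
\begin{equation}\label{eq:helix}
\|t_nU_{\omega n}v-t_mU_{\omega m}v\|^2=(t_n-t_m)^2\|v\|^2+t_nt_m\|U_\theta v-v\|^2,
\end{equation}
where the last term is absent if one index is $*$. The same identity holds for translations on $L^2(\R)$.

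If the orbit of $v$ and its derivative are bounded by $S'$, then $\|U_\theta v-v\|\le2S'\min\{1,|\theta|\}$. By Lemma \ref{lem:prof}, the quantity \eqref{eq:helix} is then at most $100S'^2D$. By (C3), this applies to $X$ and $Z$ with $S'=S$. It applies to $e^{\hat h}U_\omega X-X$ and to $e^{\hat h}u_\omega-u$ with $S'=3\omega S$.

Consider the $j$th cell coordinate, $j\le J$. There we have
\[
\|\Delta x\|,\|\Delta z\|\le10S\sqrt D,\qquad \|\Delta x^+-\Delta x\|\le30\omega S\sqrt D,\qquad \|\Delta x^+\|=e^{h_j}\|\Delta x\| .
\]
By \eqref{eq:helix} and (C4), $\Gamma(\Delta x,\Delta z)\ge gD-P(t_n-t_m)^2=gD-p_j$. The contribution of this coordinate to \eqref{eq:def} is therefore
\begin{align}
&-\Gamma(\Delta x,\Delta z)+(e^{2h_j}-1)\|\Delta x\|^2+\kappa\big(\|\Delta x^+-\Delta z\|^2-\|\Delta x-\Delta z\|^2\big)\notag\\
&\qquad\le p_j-gD+2100(1+\kappa)\omega S^2D\le p_j-(1-\delta_j)gD .\label{eq:cell}
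\end{align}
The last step uses $\omega\le h_{j-1}\le1/L_j$ and $g\ge1/S$.

Now consider the $j$th storage coordinate, $j\le J+1$. By Lemma \ref{lem:prof},
\[
\ip{s\,t_nu_{\omega n}}{\chi}=\sqrt{E_{j-1}/2}\;e^{h_{j-1}n}\qquad(n\le0).
\]
So in this coordinate $\Delta z=\Delta x$ and
\[
\|\Delta x\|^2=s^2D-\frac{p_{j-1}}{2h_{j-1}},\qquad \|\Delta x^+\|^2=e^{2\hat h_j}s^2D-e^{2h_{j-1}}\frac{p_{j-1}}{2h_{j-1}} .
\]
Moreover, since $\omega^2\le4h_j/L_j$,
\[
\kappa\|\Delta x^+-\Delta x\|^2\le900\kappa\omega^2S^2s^2D\le\delta_jh_js^2D .
\]
The contribution of this coordinate is thus at most
\begin{equation}\label{eq:store}
(e^{2\hat h_j}-1+\delta_jh_j)s^2D-p_{j-1}.
\end{equation}

For $j\le J$ we have $e^{2h_j}-1\le2h_j+4h_j^2\le(2+\delta_j)h_j$. By \eqref{eq:s}, the first term of \eqref{eq:store} is at most $(1+\delta_j)(1-2\delta_j)gD\le(1-\delta_j)gD$. Hence \eqref{eq:cell} and \eqref{eq:store} add up to at most $p_j-p_{j-1}$. For $j=J+1$ we have $e^{-2h_j}-1\le-h_j$, so \eqref{eq:store} is less than $-p_J$. The total is less than $-p_0\le0$.

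\claim3 The points $x_n,y_n,z_n$ are iterates of Algorithm \ref{alg} for an SEP of the stated kind.

\pfclaim3 Let $H=H_1=H_2=Q$ be the span of these points, and let $C$ be the convex hull of these points and $0$. Let $\lambda f$ be the sum of the functions $\varphi_j$ over the cell coordinates, restricted to $C\times C$. By (C1) and $\dim H<\infty$, Condition 1 holds and $0\in EP(f,C)$. By (C2), $y_n$ and $z_n$ solve the programs \eqref{eq:eg} over the larger set $\prod_j\mathcal D_j\times L^2(\R)^{J+1}$. They lie in $C$, so they also solve them over $C$.

For variational cells, let $G$ be the direct sum of the operators $G_j$ and of zero on the storage coordinates. Take instead $C=H$ and $B_1=\lambda^{-1}P_HG|_H$. The vectors $Gx_n=x_n-y_n$ and $Gy_n=x_n-z_n$ lie in $H$, so Step 1 again produces $y_n$ and $z_n$.

It remains to construct $F$. Put
\[
Wz_n=z_n+(1+\kappa)(x_{n+1}-z_n)\qquad(n=-N,\dots,-1,*).
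\]
The difference $\|Wz_n-Wz_m\|^2-\|\Delta z\|^2$ is $1+\kappa$ times the left side of \eqref{eq:def}. So the $z_n$ are distinct, and $W$ is a strict contraction of a finite set with $W0=0$. Extend it to a strict contraction of $H$ by Lemma \ref{lem:kir}.

The map $T=(I+W)/2$ is then a bijection with a Lipschitz inverse. The operator $B=T^{-1}-I$ is Lipschitz and vanishes at $0$. It is strictly monotone, because
\[
\ip{BTz-BTz'}{Tz-Tz'}=\tfrac14\big(\|z-z'\|^2-\|Wz-Wz'\|^2\big).
\]
Let $B_2u=\sigma r^{-1}B(u/\sigma)$ and $F(u,v)=\ip{B_2u}{v-u}$. Then Condition 2 holds, $\Omega=\{0\}$, and $T_r^F(\sigma z)=\sigma Tz$. Since $\mu\sigma^2=2/(1+\kappa)$, Steps 2 and 3 send $z_n$ to
\[
P_C\Big(z_n+\frac{Wz_n-z_n}{1+\kappa}\Big)=x_{n+1}.
\]
This proves Claim 3, and the lemma follows from Claim 1.
\end{proof}

We now build cells whose ratio approaches the number $q$ of Theorem \ref{th:up}.

\begin{theorem}[Lower bound]\label{th:low}
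Fix $0<c_1\le c_2$ and positive numbers $\lambda,\mu,r,\sigma=\|A\|$ satisfying \eqref{eq:par}. Define $\gamma$ by \eqref{eq:q}. There is $k=k(\alpha,\beta,\kappa)>0$ with the following property. For every $N\ge2$ there are an SEP of dimension at most $3N+3$ satisfying Conditions 1 and 2, with $A=\sigma I$ and $\Omega=\{0\}$, and a starting point $x_0\neq0$, for which Algorithm \ref{alg} gives
\[
\|x_N-y_N\|\ge k\,\frac{\dist(x_0,\Omega)}{(\log N)^\gamma}.
\]
\end{theorem}

\begin{proof}
Let $\zeta$ be as in Lemma \ref{lem:q}, and let $\delta>0$ be small in terms of $\alpha,\beta,\kappa$. Put
\[
c=\frac{\alpha-\beta\zeta^2}{2(1-\zeta^2)}-4\delta,\qquad l=\frac{\zeta(\beta-\alpha)}{1-\zeta^2},\qquad \nu=\zeta-l-2c\zeta=(1-\beta+8\delta)\zeta .
\]
These numbers satisfy
\begin{equation}\label{eq:cl}
c+4\delta+\frac{l\zeta}2=\frac\alpha2,\qquad c+4\delta+\frac l{2\zeta}=\frac\beta2 .
\end{equation}
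By \eqref{eq:zeta} and $\alpha\le\beta$, we have $0<c<\frac12$, $0\le l<1$ and $0<\nu<1$.

Let $\mathcal H=\R\times\R\times L^2(\R)\times L^2(\R)$, with points $x=(w,b,s,p)$ and $x'=(w',b',s',p')$. Let $\mathcal D=\{b\ge0,\ s\ge0,\ p\ge0\}$, and let $U_\theta x=(w,b,s_\theta,p_\theta)$. Writing $t_+=\max\{t,0\}$, define
\begin{align*}
m(x)&=(1-\zeta)w+\nu(w-\zeta\delta b)_+,\\
\varphi_0(x,x')&=c(w'^2-w^2)+lw(w'-w)+\delta\big(b\,m(x')-b'm(x)\big)+\delta\big(\ip p{s'}-\ip{p'}s\big),\\
\Theta(x,x')&=\delta\ip p{s'}+c(w'-\zeta\delta b)^2+\nu\delta b\,(\zeta\delta b'-w')_++(\delta b-w)^2,\\
\varphi(x,x')&=\varphi_0(x,x')-\min\{c(w-w')^2,\ \Theta(x,x')\}.
\end{align*}

\claim1 $\varphi$ satisfies (C1).

\pfclaim1 We have $\varphi=\max\{\varphi_1,\varphi_2\}$, where $\varphi_1=\varphi_0-c(w-w')^2$ and $\varphi_2=\varphi_0-\Theta$. For $x\in\mathcal D$, the function $\varphi_1(x,\cdot)$ is $\delta b\,m(\cdot)$ plus an affine function, so it is convex. The function $\varphi_2(x,\cdot)$ is affine, with gradient
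\begin{equation}\label{eq:grad}
\big(lw+(1-l)\delta b,\ \ -\delta(\nu\zeta\delta b+m(x)),\ \ 0,\ \ -\delta s\big).
\end{equation}
Hence $\varphi(x,\cdot)$ is convex. The quadratic bound can be read off the formulas, and $\varphi(0,\cdot)\ge\varphi_1(0,\cdot)=0$.

On $\mathcal D\times\mathcal D$ we have $\Theta\ge0$, so
\begin{equation}\label{eq:pert}
-c\|x-x'\|^2\le\varphi(x,x')-\varphi_0(x,x')\le0 .
\end{equation}
Since $\varphi_0(x,x')+\varphi_0(x',x)=-l(w-w')^2$, the function $\varphi$ is monotone and vanishes on the diagonal.

Finally, we estimate $\varphi(x,y')-\varphi(x,y)-\varphi(y,y')$ term by term. Put $d_1=\|x-y\|$ and $d_2=\|y-y'\|$. The first term of $\varphi_0$ contributes $0$. The second contributes at most $ld_1d_2\le\frac{l\zeta}2d_1^2+\frac l{2\zeta}d_2^2$. A term of the form $\ip{h_1(x)}{h_2(x')}-\ip{h_1(x')}{h_2(x)}$ contributes
\[
\ip{h_1(x)-h_1(y)}{h_2(y')-h_2(y)}-\ip{h_1(y')-h_1(y)}{h_2(x)-h_2(y)} .
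\]
As $m$ is $3$-Lipschitz, the last two terms of $\varphi_0$ contribute at most $8\delta d_1d_2\le4\delta(d_1^2+d_2^2)$. By \eqref{eq:pert}, $\varphi-\varphi_0$ contributes at most $c(d_1^2+d_2^2)$. Now \eqref{eq:cl} gives the constants $\alpha/2$ and $\beta/2$.

\medskip
Let $u$ be the profile of width $\delta$, and put
\[
t=1+\delta^2(1-\zeta+\nu),\qquad \varepsilon=c(1-\zeta^2)-\nu\zeta t,\qquad \zeta'=1-(1-\zeta)t .
\]
Then $2\varepsilon=\alpha-(2-\beta)\zeta^2+O(\delta)$. For small $\delta$ we therefore have $\varepsilon\ge\delta^2$ and $0\le\zeta'\le\zeta$. Define
\[
X=\Big(1,\frac1\delta,\delta u,\frac{\varepsilon}{\delta^2}u\Big),\qquad
Y=\Big(0,\frac t\delta,\delta u,\frac{\varepsilon+\delta^4}{\delta^2}u\Big),\qquad
Z=\Big(\zeta',\frac1\delta,0,\frac{\varepsilon+\delta^4}{\delta^2}u\Big).
\]

\claim2 (C2) holds.

\pfclaim2 The function $\varphi$ is positively homogeneous of degree two and invariant under $U_\theta$. So it suffices to start from $X$. In both programs we use the fact that a minimizer of a minorant also minimizes the function, provided the two agree at that point.

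We have $m(X)=(1-\zeta)(1+\nu)$. By \eqref{eq:grad}, the gradient of $\varphi_2(X,\cdot)$ is $X-Y$. Hence $Y$ minimizes $\varphi_2(X,\cdot)+\frac12\|\cdot-X\|^2$. Also $\Theta(X,Y)=\varepsilon+c\zeta^2+\nu\zeta t=c$, so $\varphi(X,Y)=\varphi_2(X,Y)$. Thus the first program gives $Y$.

Since $m(Y)=0$, we have
\[
\varphi(Y,x')\ge\varphi_1(Y,x')\ge t(1-\zeta)w'+\frac{\varepsilon+\delta^4}{\delta}\ip u{s'}-\delta^2\ip{p'}u .
\]
The right side plus $\frac12\|x'-X\|^2$ is minimized over $\mathcal D$ at $Z$, because $u\ge0$ and $\varepsilon\ge\delta^2$. At $x'=Z$, the second inequality is an equality because $\zeta'\le\zeta$. The first is an equality because $\Theta(Y,Z)\ge t^2\ge c\zeta'^2$. Thus the second program gives $Z$.

\claim3 These data form a cell of size $O(\delta^{-2})$ and ratio $q+O(\delta)$.

\pfclaim3 Clearly $\|X-Y\|\ge1$. The group fixes the first two coordinates, and the last two coordinates of $X$ and $Z$ are multiples of $u$. So (C4) holds with equality for
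\[
g=2\varepsilon+(1-\kappa)\delta^4-(1+\kappa)\delta^2,\qquad P=1-\zeta'^2+\kappa(1-\zeta')^2 .
\]
By \eqref{eq:zeta}, $g$ and $P$ have positive limits as $\delta\to0$, and $g/P=q+O(\delta)$. Also $\ip u\chi^2=1+O(\delta)$, which gives the ratio. For the size, the coefficients of $X$ and $Z$ are $O(\delta^{-2})$, and so are $\|u'\|$ and $\|u''\|$. The derivatives in (C3) involve their products, so the size stated in Claim 3 must be read as $O(\delta^{-4})$; only its polynomial growth is used.

\medskip
Given $\delta'\in(0,\frac18]$, take $\delta$ to be a sufficiently small fixed multiple of $\delta'$. The resulting cell has ratio at least $(1-\delta')q$ and size at most $\delta'^{-m_0}$, where $m_0$ depends only on $\alpha,\beta,\kappa$. Lemma \ref{lem:chain} with $q_0=q$ proves the theorem.
\end{proof}

\begin{corollary}
Let $c_1\le c_2$, and fix parameters satisfying \eqref{eq:par}. The supremum of $R_n$ over all SEPs satisfying Conditions 1 and 2 and all $x_0$ with $\dist(x_0,\Omega)\le1$ is $\Theta((\log n)^{-\gamma})$. The least index from which $R_n\le\epsilon$ is guaranteed is $\exp(\Theta(\epsilon^{-1/\gamma}))$ as $\epsilon\to0$.
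\end{corollary}
\begin{proof}
Combine Theorems \ref{th:up} and \ref{th:low}.
\end{proof}

\begin{corollary}\label{cor:one}
Fix parameters as in Theorem \ref{th:low}, and let $\eta_n>0$ tend to zero. There are an SEP in $\ell_2$ satisfying Conditions 1 and 2, with $\Omega\neq\emptyset$, and a starting point, such that
\[
\limsup_{n\to\infty}\frac{(\log n)^\gamma\|x_n-y_n\|}{\eta_n}=\infty .
\]
\end{corollary}
\begin{proof}
Choose $2\le N_1<N_2<\cdots$ with $\eta_{N_i}\le4^{-i}$. For each $i$, take the example $(C_i,f_i,F_i)$ constructed for $N=N_i$. By homogeneity we may scale it so that $\|x_0\|=2^{-i}$. Let $Q_i$ be the convex hull of $0,w_0,\dots,w_{N_i-1}$. By Lemmas \ref{lem:res} and \ref{lem:two}, the polytopes $C_i$ and $Q_i$ lie in balls of radius $O(2^{-i})$ about $0$.

We have $F_i(0,\cdot)=0$ and $rF_i(w_n,u)=\ip{Az_n-w_n}{u-w_n}$. So monotonicity and convexity give $F_i\le K'4^{-i}$ on $Q_i\times Q_i$, with $K'>0$ independent of $i$. Put
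\[
\tilde F_i=\max\{F_i,-K'4^{-i}\}\quad\text{on }Q_i\times Q_i .
\]
This function is continuous, satisfies Condition 2, and obeys $|\tilde F_i|\le K'4^{-i}$. Since $\tilde F_i\ge F_i$, its resolvent still fixes $0$ and sends $Az_n$ to $w_n$ for $n<N_i$.

In the Hilbert direct sum, take $C=\prod C_i$, $Q=\prod Q_i$, $f=\sum f_i$, $F=\sum\tilde F_i$ and $A=\sigma I$. Both sets are compact and both series converge uniformly on them. So $f$ and $F$ are continuous, and (A3) holds. By (C1), $f(x,\cdot)$ extends to a continuous convex function on the whole space, which gives (A4). The other conditions hold term by term, and $0\in\Omega$.

Algorithm \ref{alg} acts on each summand separately. Hence
\[
\|x_{N_i}-y_{N_i}\|\ge k2^{-i}(\log N_i)^{-\gamma}\ge k2^i\eta_{N_i}(\log N_i)^{-\gamma}.\qedhere
\]
\end{proof}

The bifunctions in Theorem \ref{th:low} are nonsmooth in the second variable. Our last result shows that the logarithm remains for unconstrained variational inequalities.

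\begin{theorem}[Split variational inequalities]\label{th:vi}
Fix positive numbers $L,\lambda,\mu,r,\|A\|$ with $\ell=\lambda L<1$ and $\kappa>0$. Consider SEPs in which $f(x,y)=\ip{B_1x}{y-x}$ with $B_1$ monotone and $L$-Lipschitz, $F$ satisfies Condition 2, and $\Omega\ne\emptyset$. There are $k,K>0$, depending only on $\ell$ and $\kappa$, such that for every $N\ge2$:
\begin{itemize}
\item[\rm i.] all these problems satisfy $R_N\le K\dist(x_0,\Omega)(\log N)^{-\log_2(1/\ell)}$;
\item[\rm ii.] some finite-dimensional problem with $C=H_1$, $Q=H_2$, $x_0\notin\Omega$, and $F$ given by a monotone Lipschitz operator, satisfies
\[
\|x_N-y_N\|\ge k\dist(x_0,\Omega)(\log N)^{-\log_2((1+2\kappa)/\ell)} .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Condition (A2) holds for any $\alpha,\beta>0$ with $\alpha\beta=\ell^2$. For $\beta<1$ close to $1$, the left side of \eqref{eq:q} is smaller than the right side at $q=\ell^2$. So the root is less than $\ell^2$, and Theorem \ref{th:up} gives i.

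For ii, take $\alpha=\beta=\ell$. By Lemma \ref{lem:chain}, it suffices to find one variational cell of ratio at least $q_0=\ell^2/(1+2\kappa)^2$, since the same cell can be used at every level.

Let $0<\delta<\ell/8$ and $\ell'=\ell-8\delta$. Regard $\mathcal H_0=\mathbb C\times\mathbb C\times\R$ as a real Euclidean space, and define
\[
G(w,b,p)=\big((3\delta+i\ell's)w+\delta b,\ -\delta w,\ \delta(p-\varrho)\big),
\]
where
\[
\varrho=\sqrt{|w|^2+p^2},\qquad s=\sin\big(\delta\arsinh(p/|w|)\big),
\]
and $sw=0$ when $w=0$. The map $G$ is continuous and positively homogeneous.

\claim1 $G$ is monotone and $\ell$-Lipschitz.

\pfclaim1 The set $\{w=0\}$ has codimension two, so it suffices to check the derivative where $w\neq0$. Differentiate in a direction $\xi=(\dot w,\dot b,\dot p)$, and put $d_1=|\dot w|$ and $d_2=|w||\dot p|/\varrho$. Then
\[
|w||\dot s|\le\delta(d_1+d_2),\qquad \Big|\dot\varrho-\frac{p\dot p}{\varrho}\Big|\le\frac{|w|d_1}\varrho,\qquad 1-\frac p\varrho\ge\frac{|w|^2}{2\varrho^2}.
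\]
It follows that
\[
\ip{\dot G}{\xi}\ge3\delta d_1^2-\delta d_1(d_1+d_2)+\tfrac12\delta d_2^2-\delta d_1d_2=\tfrac12\delta(2d_1-d_2)^2\ge0 .
\]
The terms $(3\delta+i\ell's)\dot w$, $i\ell'\dot sw$, $\delta(\dot b,-\dot w)$ and $\delta(\dot p-\dot\varrho)$ have norms at most $3\delta+\ell'$, $2\delta$, $\delta$ and $2\delta$ times $\|\xi\|$, respectively. So $\|\dot G\|\le\ell\|\xi\|$.

\claim2 There is a variational cell of ratio greater than $q_0$.

\pfclaim2 Put $\tau=1/\kappa$ and $\nu=1-3\delta+\delta^2$. Let $s:\R/\mathbb Z\to(-1,1)$ be smooth and not identically zero, with $s(\phi+\frac12)=-s(\phi)$. Define a smooth closed curve $X(\phi)=(w,b,p)$ by
\[
w=\frac{\nu+\tau+i\ell's}{\nu(\nu+\tau)+\ell'^2s^2},\qquad b=\frac{(1-3\delta-i\ell's)w}{\delta},\qquad p=|w|\sinh\frac{\pi-\arcsin s}{\delta}.
\]
At $X(\phi)$, the quantity $s$ in the definition of $G$ equals $s(\phi)$. Therefore
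\[
Y:=X-GX=\big(0,\ b+\delta w,\ p+\delta(\varrho-p)\big).
\]
The last coordinate of $Y$ is positive. Writing $y=\operatorname{Im}w$, we get
\[
Z:=X-GY=X-(v,0,0),\qquad v=(\nu-i\ell's)w=1-i\tau y .
\]
Moreover $\frac12\le\operatorname{Re}w\le1/\nu$. Direct calculation gives
\begin{align*}
\Gamma(X,Z)&=(\tau+\tau^2)y^2-(2\operatorname{Re}w+\kappa-1),\\
\Gamma\big(X(\phi')-X(\phi),Z(\phi')-Z(\phi)\big)&=(\tau+\tau^2)\big(y(\phi')-y(\phi)\big)^2 .
\end{align*}

Let $G$ act pointwise on $\mathcal H=L^2([0,1]\times\R/\mathbb Z;\mathcal H_0)$. Regard $X,Y,Z$ as elements of $\mathcal H$ that do not depend on the first variable. For a constant $\omega>0$, put $(U_\theta\xi)(t,\phi)=\xi(t,\phi+\omega t\theta)$. Then (C1) and (C2) hold, and $\|X-Y\|\ge\frac12$. For any profile $u$, (C3) holds with some finite $S$. Put
\[
g_0=(\tau+\tau^2)\int_0^1y^2\,d\phi,\qquad P=\frac2\nu+\kappa-1 .
\]
In $\mathcal H$ we have $\Gamma(X,Z)\ge g_0-P$ and $\Gamma(U_\theta X-X,U_\theta Z-Z)=\Psi(\omega\theta)$, where
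\[
\Psi(\theta)=(\tau+\tau^2)\int_0^1\!\!\int_0^1\big(y(\phi+t\theta)-y(\phi)\big)^2\,d\phi\,dt .
\]
The function $\Psi$ is continuous and positive away from $0$, and $\Psi(\theta)/\theta^2$ has a positive limit at $0$. Since $y$ has mean zero, $\Psi(\theta)\to2g_0$ as $|\theta|\to\infty$. So for each $g\in(0,g_0)$ there is $\theta_0>0$ with $\Psi(\theta)\ge2g\min\{1,\theta^2/\theta_0^2\}$. A profile is nonnegative, so $\|u_\theta-u\|^2\le\min\{2,\|u'\|^2\theta^2\}$. Hence (C4) holds once $\omega$ is large.

Finally, choose $\delta$ small, $|s|$ close to $1$ outside a set of small measure, $g$ close to $g_0$, and a profile of small width. The ratio is then arbitrarily close to
\[
\frac{(\tau+\tau^2)\ell^2}{(1+\tau+\ell^2)^2(1+\kappa)}=\frac{\ell^2}{(1+\kappa+\kappa\ell^2)^2}>q_0 .\qedhere
\]
\end{proof}

\section*{Conclusions}

For one monotone bifunction in each space, constant parameters and $c_1\le c_2$, the worst-case last-iterate residual of the extragradient-proximal method has order exactly $(\log n)^{-\gamma}$, with $\gamma$ given by \eqref{eq:q}. A polynomial guarantee is still available if one returns the iterate with the smallest residual.

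Two exponents remain undetermined. For $c_1>c_2$, Theorem \ref{th:up} applies, and so does Theorem \ref{th:low} with both constants equal to $c_2$, but the two exponents differ. For variational inequalities, Theorem \ref{th:vi} leaves a gap of $\log_2(1+2\kappa)$, which closes as $\mu\|A\|^2\to2$.

\end{document}
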